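# The Limits of Aligning State-Relevance Weights in Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard policy guarantee for Approximate Linear Programming (ALP) requires state-relevance weights that match the discounted occupancy of the policy they induce. Such weights exist, and several iterative procedures have been designed to find them. We determine how closely any efficient procedure can approach this target. Call weights $\theta$-aligned if they dominate $\theta$ times the induced occupancy. With $K$ basis functions, alignment $1/K$ is attained by a single ALP whose objective depends only on the basis. For interpolating bases, bisection attains $2/K$. We prove that exceeding $2/(\alpha^2K)$ by any constant factor is PPAD-hard, where $\alpha$ is the discount factor, even when the ALP and its greedy actions are computable in polynomial time. Smoothing helps little: at inverse-polynomial temperature, alignment $K^{\gamma-1}$ remains PPAD-hard for every $\gamma\in(0,1)$. Both results have unconditional black-box versions. In the worst case, adaptive selection therefore aligns the weights hardly better than a rule that ignores costs and dynamics.

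## 1. Introduction

ALP fits a linear combination of $K$ basis functions to the optimal value function of a Markov decision process (MDP) by maximizing a weighted sum of approximate values subject to the Bellman inequalities (Schweitzer and Seidmann 1985). Its analysis rests on two bounds of de Farias and Van Roy (2003). One controls the approximation error under the state-relevance weights. The other controls the loss of the greedy policy by the error under that policy's discounted occupancy. The two combine when the weights cover the occupancy, but the occupancy itself depends on the weights.

This circularity has motivated a search for self-consistent weights. Le Tallec and Weber (2004) repeatedly replace the weights by the induced occupancy, and de Farias and Weber (2008) establish the existence of fixed points and propose a damped iteration. Neither method is known to converge, and Pakiman et al. (2025) observe instability of policy-guided updates on larger instances. Li et al. (2026) obtain a geometrically convergent iteration by building a sufficiently smooth policy from the dual solution. Their weights match the occupancy of that auxiliary policy, and their performance certificate retains a term for its disagreement with the greedy policy. This leaves open whether an efficient procedure can align the weights with the greedy policy itself, even roughly.

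*Contributions.* We answer this question negatively and locate the boundary of tractability. Weights are $\theta$-aligned if they dominate $\theta$ times the induced occupancy, so $\theta=1$ is self-consistency and smaller values cost a factor $1/\theta$ in the policy bound. Let $\eta$ be the tolerance allowed in solving the ALP and choosing greedy actions, and fix $\gamma\in(0,1)$.

| Alignment | Complexity | Result |
|---|---|---|
| $1/K$ | one ALP, with an objective determined by the basis | Theorem 1 |
| $2/K$ | $O(\log(K/\eta))$ ALPs and policy evaluations, for interpolating bases | Theorem 2 |
| $(2+\gamma)/(\alpha^2K)$ | PPAD-hard, with $\eta$ given in binary | Theorem 3(a) |
| $K^{\gamma-1}$ | PPAD-hard, even with $\eta=1/\mathrm{poly}(K)$ | Theorem 3(b) |

The hard instances have interpolating bases, so for this class the threshold $2/K$ is exact as $\alpha\to1$. PPAD-hardness (Papadimitriou 1994) means that a polynomial-time method would also compute Nash equilibria in polynomial time. The result covers every update rule, primal or dual. It concerns alignment, which is sufficient but not necessary for a good policy. For example, it does not apply to methods that solve a new linear program at each visited state (Shariff and Szepesvári 2020).

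Theorem 1 uses the optimal designs of Kiefer and Wolfowitz (1960), which Lattimore et al. (2020) applied to least-squares planning. The combinatorial core of Theorem 3(a) is a continuous form of the theorem of Gao et al. (2024) that finding three colors in a Sperner coloring is PPAD-hard. That construction has exponentially fine resolution and does not survive smoothing. Our main technical step is a construction with polynomial resolution, which to our knowledge is new. It combines the fixed-point instances of Rubinstein (2016) with an entropy argument and unbalanced expanders.

Section 2 defines the problem, Section 3 gives the positive results, Section 4 proves hardness, and Section 5 concludes.

## 2. Problem Description

Consider an MDP with finite state space $\mathcal S$, finite action sets $\mathcal A(x)$, costs $g(x,a)$, transition probabilities $P(y\mid x,a)$, discount factor $\alpha\in(0,1)$, and initial distribution $\nu$. Let $J^*$ be the optimal value function. A stationary randomized policy $\pi$ has value $J^\pi$ and normalized discounted occupancy $\mu_\pi^\top=(1-\alpha)\nu^\top(I-\alpha P_\pi)^{-1}$.

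The basis matrix $\Phi\in\mathbb R^{|\mathcal S|\times K}$ has rows $\phi(x)^\top$ and independent columns whose span contains the constants. Let $\Delta_K$ be the probability simplex in $\mathbb R^K$. The basis is *interpolating* if $\phi(x)\in\Delta_K$ for all $x$ and there are known *anchor* states $x_1,\dots,x_K$ with $\phi(x_j)=e_j$. Piecewise-linear interpolation on a grid is an example.

Write $Q_r(x,a)=g(x,a)+\alpha\sum_yP(y\mid x,a)\phi(y)^\top r$. Given state-relevance weights $c$, a probability vector on $\mathcal S$, the ALP is

$$\max_{r\in\mathbb R^K}\ c^\top\Phi r\qquad\text{s.t.}\qquad \phi(x)^\top r\le Q_r(x,a)\quad\forall x\in\mathcal S,\ a\in\mathcal A(x).$$

It depends on $c$ only through the *objective vector* $m=\Phi^\top c$.

A policy $\pi$ is *$\eta$-induced* by $m$ if some feasible $r$, with objective value within $\eta$ of the optimum, satisfies

$$\sum_a\pi(a\mid x)Q_r(x,a)\le\min_aQ_r(x,a)+\eta\qquad\forall x\in\mathcal S.$$

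This allows arbitrary tie-breaking. It also includes the softmax policy at any temperature up to $\eta/\log\max_x|\mathcal A(x)|$.

**Definition 1.** The vector $m$ is *$\theta$-aligned at tolerance $\eta$* if there are weights $c$ with $\Phi^\top c=m$ and an $\eta$-induced policy $\pi$ such that $c\ge\theta\mu_\pi$.

We require an algorithm to output only $m$, which makes the lower bounds stronger.

Let $\varepsilon=\min_r\|J^*-\Phi r\|_\infty$. Every feasible $r$ satisfies $\Phi r\le J^*$. For an optimal $r$ and a greedy $\pi$, de Farias and Van Roy (2003, Theorems 1 and 2) give

$$\nu^\top(J^\pi-J^*)\le\frac{\mu_\pi^\top(J^*-\Phi r)}{1-\alpha},\qquad c^\top(J^*-\Phi r)\le\frac{2\varepsilon}{1-\alpha}.\tag{1}$$

Alignment $\theta$ at tolerance zero therefore bounds the policy loss by $2\varepsilon/(\theta(1-\alpha)^2)$.

A 1-aligned vector always exists, even at tolerance zero. The ALP is feasible and bounded, and its feasible set contains no line. Hence the convex hull $Z$ of its vertices contains an optimum for every $c$. Map $(r,\pi)$ to the product of $\arg\max_{r'\in Z}\mu_\pi^\top\Phi r'$ and the set of randomized greedy policies for $r$. Kakutani's theorem gives a fixed point, and we take $c=\mu_\pi$.

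## 3. Weights with Guaranteed Alignment

Let $c^*$ maximize $\det\sum_xc(x)\phi(x)\phi(x)^\top$ over probability vectors, and let $V$ be the maximizing matrix. Kiefer and Wolfowitz (1960) show that optimality is equivalent to

$$\phi(x)^\top V^{-1}\phi(x)\le K\qquad\forall x\in\mathcal S.\tag{2}$$

These *design weights* depend only on the basis. For an interpolating basis, the uniform distribution on the anchors satisfies (2).

**Theorem 1 (Design Weights).** *The vector $m^*=\Phi^\top c^*$ is $1/K$-aligned at tolerance zero. Every greedy policy $u$ of every optimal solution for $m^*$ satisfies*

$$\|J^u-J^*\|_\infty\le\frac{2\alpha K\varepsilon}{(1-\alpha)^2}.$$

*Proof of Theorem 1.* For any distribution $\mu$ on $\mathcal S$, put $\psi=\Phi^\top\mu$ and

$$c(x)=\frac{\mu(x)}K+c^*(x)\left(1-\frac{\phi(x)^\top V^{-1}\psi}{K}\right).$$

By (2) and Cauchy–Schwarz, $\phi(x)^\top V^{-1}\psi\le K$, so $c\ge\mu/K$. Moreover, $\Phi^\top c=\psi/K+m^*-VV^{-1}\psi/K=m^*$. Since the span contains the constants, $c$ has total mass one. Taking $\mu=\mu_u$ proves alignment.

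Now let $r$ be optimal and $e=J^*-\Phi r\ge0$. Taking $\mu$ to be the point mass at $x$ and using (1) gives $e(x)\le Kc^\top e\le2K\varepsilon/(1-\alpha)$. Because $u$ is greedy and $\Phi r\le J^*$, we have $g_u+\alpha P_u\Phi r\le J^*$. Thus

$$J^u-J^*=(I-\alpha P_u)^{-1}(g_u+\alpha P_uJ^*-J^*)\le\alpha(I-\alpha P_u)^{-1}P_ue,$$

which proves the bound. ∎

If the ALP is solved to a vertex, no positive weights improve substantially on this loss bound.

**Proposition 1 (Vertex Solutions).** *For every $K\ge2$, $\varepsilon>0$, and $\ell<2\alpha(K-1)\varepsilon/(1-\alpha)^2$, there is an instance with approximation error $\varepsilon$ such that, for all $c>0$, the greedy policy of every optimal vertex has loss at least $\ell$.*

*Proof of Proposition 1.* Put $k=K-1$ and $\omega=2\varepsilon/(1-\alpha)$, and choose $b>0$ in $[\alpha k\omega-\omega,\alpha k\omega)$. States $0,\dots,k$ have features $e_0,\dots,e_k$. Two more states, $w$ and the initial state $o$, have features $(e_1+\dots+e_k)/k$.

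Every state except $w$ can move to state $0$ at no cost. At cost $b$, state $o$ can move to any $j\ge1$, and each $j\ge1$ can stay where it is. State $w$ moves to a uniformly chosen $j\ge1$ at cost $-2\varepsilon$. Then $J^*(w)=-2\varepsilon$ and $J^*=0$ elsewhere, so the approximation error is $\varepsilon$.

The constraints imply $r\le0$ and $r_1+\dots+r_k\le-k\omega$. Every feasible point is therefore dominated by a point of the simplex with vertices $-k\omega e_j$, $j\ge1$. This simplex is feasible by the choice of $b$. For $c>0$, an optimal vertex is thus some $-k\omega e_j$. Since $b-\alpha k\omega<0$, its greedy policy moves to $j$ and stays there, losing $b/(1-\alpha)$. Take $b$ close to $\alpha k\omega$. ∎

Policy evaluations can double the alignment.

**Theorem 2 (Bisection).** *Suppose that the basis is interpolating, $K\ge3$, and costs lie in $[0,\bar g]$. Put $R=2K\bar g/(1-\alpha)$. For any $\eta>0$, a $2/K$-aligned vector at tolerance $\eta$ can be found with $O(\log(2+R/\eta))$ ALP solutions and evaluations of $\psi(u)=\Phi^\top\mu_u$ for greedy policies $u$.*

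*Proof of Theorem 2.* Let $\theta=2/K$. It suffices to find $m\in\Delta_K$ and an $\eta$-induced policy with $\theta\psi(\pi)\le m$. The required weights are then $\theta\mu_\pi$ plus mass $m_j-\theta\psi_j(\pi)$ at each anchor $x_j$.

Let $u_r$ be the greedy policy for $r$ under a fixed tie-breaking rule. Solve the ALP for $m=\mathbf 1/K$, and stop if all coordinates of $\psi(u_r)$ are at most $1/2$. Otherwise, fix $i$ with $\psi_i(u_r)>1/2$.

For $a\in[1/K,2/K]$, let $m(a)$ have coordinate $i$ equal to $a$ and all others equal to $(1-a)/(K-1)$. If $\theta\psi_i=a$, then for $j\ne i$,

$$\theta\psi_j\le\theta-a\le\frac{1-a}{K-1}.$$

So only the scalar equation $\theta\psi_i=a$ must be solved. Every optimum for $m(a)$ has $\|r\|_\infty\le R$, because $r_j\le\bar g/(1-\alpha)$, $m(a)^\top r\ge0$, and $m_j(a)\ge1/(2K)$.

The function $h(a,r)=\theta\psi_i(u_r)-a$ is positive at the initial pair and nonpositive whenever $a=2/K$. Maintain pairs $(a^+,r^+)$ and $(a^-,r^-)$ with these signs. First bisect on $a$, taking $r$ optimal for $m(a)$, until $|a^+-a^-|\le\eta/(4R)$. Since $\|m(a)-m(a')\|_1=2|a-a'|$, every point between $r^+$ and $r^-$ is now $\eta$-optimal for every $a$ between $a^+$ and $a^-$.

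Next bisect the segment joining the two pairs until $\|r^+-r^-\|_\infty\le\eta/2$. The actions of both greedy policies are then within $\eta$ of minimizing $Q_{r^-}$.

Finally, choose the convex combination that averages the two values of $h$ to zero. Apply it to $a^\pm$ and to the two state-action occupancy measures. The resulting measure belongs to a stationary randomized policy that uses only the actions of $u_{r^+}$ and $u_{r^-}$ (Puterman 1994, Section 6.9). This policy is $\eta$-induced and satisfies $\theta\psi_i=a$. ∎

## 4. Hardness Analysis

Section 4.1 constructs Lipschitz maps that concentrate any distribution on a few of its coordinates, except at points that are hard to find. Section 4.2 realizes these maps as the dependence of occupancy on the weights.

### 4.1. Sparse Selectors

We use three published results.

**Fact A** (Chen and Deng 2009, Hirsch et al. 1989). Let $F$ be a $2^{O(n)}$-Lipschitz self-map of $[0,1]^2$, computable exactly at rational points in polynomial time. Finding $z$ with $\|F(z)-z\|_2\le2^{-n}$ is PPAD-hard. A deterministic algorithm with black-box access to $F$ needs $2^{\Omega(n)}$ evaluations.

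**Fact B** (Rubinstein 2016, Section 4). Write $|z|=\|z\|_2/\sqrt n$ for $z\in\mathbb R^n$. There are constants $L,\delta_0>0$ with the following property. For self-maps $F$ of $[0,1]^n$ that are $L$-Lipschitz in this norm and computable to any precision in polynomial time, finding $z$ with $|F(z)-z|\le\delta_0$ is PPAD-hard. A deterministic black-box algorithm needs $2^{\Omega(n)}$ evaluations.

**Fact C** (Guruswami et al. 2009). Fix $\beta>0$. For $t\le K$, one can construct in time polynomial in $K$ a bipartite graph with $K$ left vertices, left degree $d=(\log K)^{O(1)}$, and $M\le d^2t^{1+\beta}$ right vertices, such that every set $S$ of at most $t$ left vertices has at least $\frac34d|S|$ neighbors.

We normalize the first two facts by placing a scaled copy of the domain inside a larger convex set and composing with the Euclidean projection onto that copy. Projection does not increase the fixed-point residual.

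- In Fact A, we obtain $F:\Delta_3\to\{p\in\Delta_3:p\ge1/6\}$. Call $p$ *near-fixed* if $\|F(p)-p\|_1\le2\delta$. For a suitable $\delta=2^{-O(n)}$, a near-fixed point solves the original instance.
- In Fact B, we obtain $F:[0,1]^n\to[1/4,3/4]^n$. Call $z$ *near-fixed* if $|F(z)-z|\le\delta$, for a rational constant $0<\delta\le\min\{\delta_0/4,1/2\}$. Any point with residual at most $2\delta$ solves the original instance.

A *selector* is a map $f:\Delta_K\to\Delta_K$ with $\operatorname{supp}f(p)\subseteq\operatorname{supp}p$. Our selectors are procedures that call $F$. A selector is *$t$-sparse* if, for every $p$, either $|\operatorname{supp}f(p)|\le t$ or one of its calls to $F$ is at a near-fixed point. Lipschitz constants on simplices refer to the 1-norm.

We use two elementary operations. A $\Lambda$-Lipschitz selector extends to $\mathbb R_+^K$ by $f(v)=\|v\|_1f(v/\|v\|_1)$ and $f(0)=0$, and the extension is $(2\Lambda+1)$-Lipschitz. For $w\ge0$, $p\in\Delta_K$, and $\rho\in(0,1]$, define

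$$N_\rho(w,p)=\frac{w+(\rho-\|w\|_1)^+p}{\max\{\rho,\|w\|_1\}}\in\Delta_K.$$

This map is $O(1/\rho)$-Lipschitz and equals $w/\|w\|_1$ when $\|w\|_1\ge\rho$.

The first lemma is the continuous counterpart of the result of Gao et al. (2024). We give a direct proof using the classical retraction onto the boundary of a triangle.

**Lemma 1 (Two Coordinates).** *For fixed $K\ge3$ and $F$ as in Fact A, there is a $2^{O(n)}$-Lipschitz, 2-sparse selector that is computable exactly in polynomial time.*

*Proof of Lemma 1.* For $p\in\Delta_3$, let

$$\lambda=\min\Big\{1-\delta,\ \min_i\frac{p_i}{F_i(p)}\Big\},\qquad f_3(p)=\frac{p-\lambda F(p)}{1-\lambda}.$$

This is a $2^{O(n)}$-Lipschitz map into $\Delta_3$. It is the identity on the boundary, where $\lambda=0$, and hence is a selector. If $\lambda<1-\delta$, some coordinate of $f_3(p)$ vanishes. Otherwise $p\ge(1-\delta)F(p)$, so $p$ is near-fixed.

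For $p\in\Delta_K$, apply the extension of $f_3$ to each triple of coordinates in turn. Total mass is preserved, and zero coordinates stay zero. Unless some call is near-fixed, every triple ends with a zero coordinate. The number of compositions is constant. ∎

To obtain a polynomial Lipschitz constant, we run $n$ coupled searches down a binary tree. If they are almost all undecided at some level, they reveal a near-fixed point.

**Lemma 2 (Polynomial Reduction).** *Let $F$ be as in Fact B and put $\beta=\delta^2/2$. For every $M\ge2$, there is a $4nM^{1-\beta}$-sparse selector on $\Delta_M$ with Lipschitz constant $nM^{O(1)}$.*

*Proof of Lemma 2.* Pad $p$ with zeros to $2^D<2M$ coordinates, and identify these with the leaves of a binary tree of depth $D$. Let $p(v)$ be the mass below node $v$, and set

$$b_v=\frac{p(\text{left child of }v)}{\max\{p(v),8^{-D}\}}\in[0,1].$$

Start $n$ distributions $\sigma_1,\dots,\sigma_n$ at the root and move them down one level at a time. At each level compute

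$$z_i=\sum_v\sigma_i(v)b_v,\qquad \tau=F(z).$$

Send the fraction $\chi(b_v-\tau_i)$ of $\sigma_i(v)$ to the left child and the remainder to the right child. Here $\chi$ equals 0 on $(-\infty,-\beta]$, equals 1 on $[\beta,\infty)$, and is linear in between. Let $\bar\sigma$ be the average of the $n$ final distributions, and define

$$f(p)=N_\rho\big((\bar\sigma-\rho\mathbf 1)^+,p\big),\qquad \rho=\frac{2^{-(1-\beta)D}}{2n}.$$

*Support.* Since $\tau_i\in[1/4,3/4]$ and $\beta\le1/8$, mass moves left only if $b_v>1/8$ and right only if $b_v<7/8$. By induction, every node reached at depth $k$ has $p(v)\ge8^{-k}$. Thus $f$ is a selector.

*Sparsity.* Suppose that no call is near-fixed. At a given level, let $\kappa_i$ be the $\sigma_i$-mass of nodes with $|b_v-\tau_i|\ge\beta$. Then $|z_i-\tau_i|\le\beta+\kappa_i$, whereas

$$\frac1n\sum_i|z_i-\tau_i|\ge\frac1n\sum_i(z_i-\tau_i)^2>2\beta.$$

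The average of the $\kappa_i$ therefore exceeds $\beta$. Mass at these nodes does not split, so the entropy of $\sigma_i$ grows by at most $1-\kappa_i$ bits at this level.

Summing over levels, some final $\sigma_i$ has entropy at most $(1-\beta)D$, and hence an atom of mass at least $2^{-(1-\beta)D}$. Thus $\bar\sigma$ has an atom of mass at least $2\rho$, and $\|(\bar\sigma-\rho\mathbf 1)^+\|_1\ge\rho$. It follows that $f(p)$ is supported on the coordinates where $\bar\sigma$ exceeds $\rho$. There are at most $1/\rho\le4nM^{1-\beta}$ of these.

*Stability.* Consider two inputs $p,p'$, and put $\xi=\max_v|b_v-b'_v|\le2\cdot8^D\|p-p'\|_1$. Let $E_k$ be the root mean square over $i$ of $\|\sigma_i-\sigma_i'\|_1$ at depth $k$. Then $|z-z'|\le E_k+\xi$, so $|\tau-\tau'|\le L(E_k+\xi)$. One step increases $\|\sigma_i-\sigma'_i\|_1$ by at most $(\xi+|\tau_i-\tau_i'|)/\beta$. Hence

$$E_{k+1}+\xi\le\Big(1+\frac{L+1}\beta\Big)(E_k+\xi).$$

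Since $E_0=0$ and $D=O(\log M)$, we obtain $\|\bar\sigma-\bar\sigma'\|_1\le E_D\le M^{O(1)}\|p-p'\|_1$. The final normalization contributes a factor $O(1/\rho)$. ∎

Lemma 2 saves only a small power of the dimension. To apply it repeatedly, we compress the surviving coordinates into a space not much larger than their number.

**Lemma 3 (Amplification).** *Fix $\gamma\in(0,1)$ and let $F$ be as in Fact B. For all $K$ above a polynomial in $n$, there is a $K^\gamma$-sparse selector on $\Delta_K$ with Lipschitz constant $K^{O(1)}$. It can be evaluated to any precision in polynomial time. From any rational $p$ with $|\operatorname{supp}f(p)|>K^\gamma$, one can solve the instance $F$ in polynomial time.*

*Proof of Lemma 3.* We describe one round, intended for inputs with at most $t$ nonzero coordinates. Take the graph of Fact C with $\beta$ from Lemma 2. For each adjacent left vertex $i$ and right vertex $y$, set

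$$u_{iy}=\Big(p_i-\max_{j\sim y,\ j\ne i}p_j\Big)^+,\qquad v_y=\sum_{i\sim y}u_{iy},$$

where an empty maximum is zero. For each $y$, at most one $u_{iy}$ is positive.

Let $q$ be the image of $v$ under the extended selector of Lemma 2, and let $\Lambda=K^{O(1)}$ be a Lipschitz constant of that extension. Comparing $v$ with the vector obtained by setting $v_y$ to zero shows that $q_y\le\Lambda v_y$. Define

$$w_i=\sum_{y\sim i}\min\{q_y,\Lambda u_{iy}\}.$$

This assigns each positive $q_y$ in full to the unique $i$ with $u_{iy}>0$. Consequently,

$$\|w\|_1=\|v\|_1,\qquad \operatorname{supp}w\subseteq\operatorname{supp}p,\qquad |\operatorname{supp}w|\le|\operatorname{supp}q|.$$

The round outputs $N_{1/2}(w,p)$. It is a $K^{O(1)}$-Lipschitz selector on all of $\Delta_K$.

Suppose that $|\operatorname{supp}p|\le t$, and let $S_s=\{i:p_i>s\}$ for $s>0$. The $d|S_s|$ edges leaving $S_s$ reach at least $\frac34d|S_s|$ vertices, so at least $\frac12d|S_s|$ vertices receive exactly one edge. Also, $v_y$ is the length of the set of levels $s$ at which $y$ has exactly one neighbor in $S_s$. Therefore

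$$\|v\|_1\ge\frac d2\int_0^\infty|S_s|\,ds=\frac d2\ge\frac12,$$

and the output is $w/\|w\|_1$. Unless a call is near-fixed, its support has size at most

$$4n(d^2t^{1+\beta})^{1-\beta}\le4nd^2\,t^{1-\beta^2}.$$

For $K$ above a polynomial in $n$, we have $4nd^2\le K^{\gamma\beta^2/2}$. The last bound is then at most $t^{1-\beta^2/2}$ whenever $t\ge K^\gamma$. Starting from $t=K$, a constant number of rounds reaches $K^\gamma$, and their composition is $K^{O(1)}$-Lipschitz.

The procedure has polynomially many Lipschitz steps, so polynomially many working bits suffice to evaluate it. If the output is not sparse, consider the first round containing a near-fixed call. Its input has the intended sparsity, so $\|v\|_1\ge1/2$ and the arguments of its calls can be computed accurately. Testing them gives a point with residual at most $2\delta$. ∎

### 4.2. Hardness of Alignment

As usual for ALP, the MDP is too large to list. It is specified by polynomial-size circuits that return features, costs, and transition laws. The next lemma shows that occupancy can be an arbitrary Lipschitz function of the objective vector, even when the ALP is easy.

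**Lemma 4 (Embedding).** *Let $K\ge2$, and let $\Psi:\Delta_K\to\Delta_K$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and computable to any precision in polynomial time. For $\zeta\in(0,1)$, put $\eta=\alpha\zeta^2/(10\Lambda K)^2$. One can construct in polynomial time an MDP with costs in $[0,3]$ and an interpolating basis such that:*

1. *The ALP feasible set and the greedy actions depend only on $K$, $\alpha$, and $\eta$. Optimal solutions and greedy actions are computable in polynomial time.*
2. *For every $m\in\Delta_K$ and every $\eta$-induced policy $\pi$,*
$$\sum_{j=1}^K\big|\mu_\pi(x_j)-\alpha^2\Psi_j(m)\big|\le\alpha^2\zeta.$$

*Proof of Lemma 4.* Let $G$ be the set of points of $\Delta_K$ whose coordinates are multiples of $1/N$, where $N=\lceil\sqrt{K/\eta}\,\rceil$. Let $\tilde\Psi(y)\in\Delta_K$ be a dyadic vector within $\zeta/2$ of $\Psi(y)$. The states are listed below, with $y\in G$ and $1\le i,j\le K$. Only the initial state $o$ has more than one action.

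| State | Features | Cost | Next state |
|---|---|---|---|
| $o$, with action $y$ | $\mathbf 1/K$ | $2+\dfrac{\alpha\Vert y\Vert_2^2}{2(K-1)}$ | $y$ |
| $y$ | $(\mathbf 1-y)/(K-1)$ | $2$ | $(j,j)$ with probability $\tilde\Psi_j(y)$ |
| $(i,j)$ | $e_i$ | $2$ | $(j,j)$ |
| $\bar y$ | $y$ | $(1-\alpha)\Vert y\Vert_2^2/2$ | $\bar y$ |

The anchors are the absorbing states $x_j=(j,j)$.

Given $r$, define $s(y)=\frac12\|y\|_2^2-y^\top r$ on $\Delta_K$. The states $\bar y$ and $(i,j)$ impose

$$s(y)\ge0\quad\forall y\in G,\qquad r_i-\alpha r_j\le2\quad\forall i,j.\tag{3}$$

The second family implies all remaining constraints, because all features lie in $\Delta_K$ and the remaining costs are at least 2. Moreover,

$$Q_r(o,y)=2+\frac{\alpha}{K-1}\big(\mathbf 1^\top r+s(y)\big).\tag{4}$$

Both separation over (3) and greedy action selection thus reduce to minimizing $s$ over $G$. This is a separable convex integer allocation problem and is solvable in polynomial time. The equivalence of separation and optimization (Grötschel et al. 1988) gives part 1.

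For part 2, let $r$ be the coefficient vector associated with $\pi$. The vector $m-\frac12\|m\|_2^2\mathbf 1$ satisfies (3) and has objective value $\frac12\|m\|_2^2$. Since $r$ is $\eta$-optimal, $s(m)\le\eta$.

Every $p\in\Delta_K$ is the mean of a random $Y\in G$ with $\|Y-p\|_\infty\le1/N$. Indeed, the polytope $\{y\in\Delta_K:\lfloor Np_i\rfloor\le Ny_i\le\lceil Np_i\rceil\ \forall i\}$ has its vertices in $G$. Then

$$\mathbb E\,s(Y)=s(p)+\tfrac12\mathbb E\|Y-p\|_2^2\le s(p)+\eta/2.$$

It follows that $s\ge-\eta/2$ on $\Delta_K$ and $\min_Gs\le3\eta/2$. By (4), the random action $y$ chosen by $\pi$ satisfies

$$\mathbb E\,s(y)\le3\eta/2+(K-1)\eta/\alpha.$$

The midpoint identity for $s$ gives

$$-\frac\eta2\le s\Big(\frac{m+y}2\Big)=\frac{s(m)+s(y)}2-\frac18\|m-y\|_2^2.$$

Combining these bounds, $\mathbb E\|m-y\|_2^2\le18K\eta/\alpha$. Hence $\mathbb E\|m-y\|_1\le5K\sqrt{\eta/\alpha}=\zeta/(2\Lambda)$, and so $\|\mathbb E\tilde\Psi(y)-\Psi(m)\|_1\le\zeta$. The process is absorbed at time 2, which gives $\mu_\pi(x_j)=\alpha^2\,\mathbb E\tilde\Psi_j(y)$ and proves part 2. ∎

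We can now state the main result.

**Theorem 3 (Hardness of Alignment).** *Fix rational $\alpha,\gamma\in(0,1)$. The following problems are PPAD-hard, even for interpolating bases, costs in $[0,3]$, and instances whose ALP solutions and greedy actions are computable in polynomial time.*

*(a) For any fixed $K\ge3$ with $\theta=(2+\gamma)/(\alpha^2K)\le1$, find a $\theta$-aligned vector at a tolerance $\eta$ given in binary.*

*(b) With $K$ part of the input, find a $K^{\gamma-1}$-aligned vector at tolerance $\eta=K^{-C}$, where $C$ depends only on $\alpha$ and $\gamma$. If $\gamma<2\alpha^2$, it is equally hard to find $\Phi^\top c$ for weights $c$ that have an $\eta$-induced policy with*
$$\|c-\mu_\pi\|_1\le2\alpha^2-\gamma.$$

*Suppose instead that the transition laws are accessible only through queries, while ALP solutions and greedy actions are free. Then every deterministic algorithm needs $\eta^{-\Omega(1)}$ queries in (a) and $2^{K^{\Omega(1)}}$ queries in (b).*

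*Proof of Theorem 3.* Let $f$ be a $t$-sparse selector. For (a), use Lemma 1 with $t=2$. For (b), use Lemma 3 with $t=K^{\gamma/2}$ and $K$ a sufficiently large polynomial in $n$. Put $\zeta=\gamma/8$ and define

$$w(m)=\Big(\frac{1+\zeta}{K}\mathbf 1-m\Big)^+,\qquad \Psi(m)=f\Big(\frac{w(m)}{\|w(m)\|_1}\Big).$$

Since $\|w(m)\|_1\ge\zeta$, the normalization is $2/\zeta$-Lipschitz. Apply Lemma 4 to $\Psi$. The resulting tolerance is $2^{-O(n)}$ in (a) and $K^{-O(1)}$ in (b). The conclusion of that lemma also holds for policies induced at any smaller tolerance.

Let $c$ be any weights, let $m=\Phi^\top c$, and let $\pi$ be $\eta$-induced by $m$. Suppose that $\Psi(m)$ has at most $t$ nonzero coordinates, and let $T$ be the corresponding set of anchors. Each of these coordinates has $m_j<(1+\zeta)/K$, because $f$ is a selector. Nonnegativity of the features gives $c(x_j)\le m_j$. Together with Lemma 4, this yields

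$$c(T)\le\frac{(1+\zeta)t}{K},\qquad \mu_\pi(T)\ge\alpha^2(1-\zeta).\tag{5}$$

Thus $c\ge\theta\mu_\pi$ forces

$$\theta\le\frac{1+\zeta}{1-\zeta}\cdot\frac{t}{\alpha^2K}.$$

The right side is below $(2+\gamma)/(\alpha^2K)$ in (a), and below $K^{\gamma-1}$ in (b) for large $K$. In case (b), (5) also gives

$$\|c-\mu_\pi\|_1\ge2\big(\mu_\pi(T)-c(T)\big)\ge2\alpha^2-2\zeta-4t/K>2\alpha^2-\gamma.$$

Every valid output $m$ therefore has $|\operatorname{supp}\Psi(m)|>t$. Evaluating $\Psi(m)$ then solves the instance $F$ in polynomial time, which proves PPAD-hardness.

Finally, $F$ enters the MDP only through the transition laws at the states $y\in G$. Answering one query, or decoding the output, takes polynomially many evaluations of $F$. ALP solutions and greedy actions take none. The black-box bounds now follow from Facts A and B. ∎

**Remark 1 (Dual-Based Updates).** The certificate of Li et al. (2026, Corollary 1) contains the quantity $R(c)+2\alpha D(c)/(1-\alpha)$, where $R$ is their fixed-point residual and $D$ measures disagreement with the greedy policy $u_c$. Their proof shows that this quantity is at least $\|c-\mu_{u_c}\|_1$. By Theorem 3(b), unless PPAD has polynomial-time algorithms, no polynomial-time method can always bring it below $2\alpha^2-\gamma$. This holds for every target policy, step size, and smoothing schedule. For $\alpha$ near one, the mismatch that remains is close to its largest possible value, 2.

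## 5. Conclusion

Self-consistent state-relevance weights always exist, but finding even a crude approximation to them is intractable in the worst case. Design weights attain alignment $1/K$ without reference to the MDP. For interpolating bases, policy feedback raises this to $2/K$, and as $\alpha\to1$ any further constant-factor gain is PPAD-hard. Allowing inverse-polynomial smoothing does not permit a gain of any fixed power of $K$.

Three questions remain. For general bases, the positive and negative results differ by a factor of about two. At inverse-polynomial tolerance, a subpolynomial factor is undetermined. Finally, the hard instances are constructed for the purpose, so structured models such as queueing networks may admit efficient alignment. A convergence proof for such a model would have to use its dynamics, since tractability of the ALP and of greedy actions is not enough.
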